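# Unrestricted Online Logistic Regression with Unknown Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online logistic regression asks a learner to forecast labels almost as well as the best logistic model in hindsight. Known $O(d\log T)$ regret bounds require either bounded norms or advance information about the features. We study the case in which the parameter is unrestricted, the features are drawn independently from an unknown distribution, and an adversary chooses the labels after seeing all the features. An algorithm is presented and a regret bound of $O(d\log(eT/d))$ is proven, where $d$ is the dimension and $T\ge d$ is the number of rounds. A matching lower bound is given. This settles a question left open by Wu and Szpankowski, and the upper bound holds for every class of pseudo-dimension $d$. We also obtain regret $O(Kd\log^3K\log T)$ for $K$ labels. The analysis adapts an idea from conservative bandits: past observations are scored against all the data collected so far, and these scores sum to at most $d$.

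## 1 Introduction

Sequential probability assignment is a basic problem of online learning and data compression. At each round the learner sees a feature vector, announces a distribution over labels, and pays the negative logarithm of the probability it gave to the true label. The most common benchmark is the best logistic model. If parameters and features have norms at most $B$ and $X$, the regret can be kept of order $d\log(BXT)$ [8, 10]. Without such bounds, adversarial features force linear regret.

In many applications the features are benign and the labels are not. For example, the customers of a lender may arrive from a stable population, while their repayment behavior follows no fixed model. The lender does not know the population, and cannot bound the best parameter, which diverges when the data are separable. For this setting, the available general bounds carry higher powers of $\log T$ [16]. Wu and Szpankowski [17, Section I.4] record as open whether unrestricted logistic regression admits a logarithmic bound that depends on the dimension only.

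Our starting point is the analysis of conservative bandits by Zhang, Li, Liu and Zhang [19]. Their algorithm re-evaluates every past action with the current design matrix $V_t$, in place of the matrix available when the action was played. The resulting scores satisfy

$$\|x_s\|_{V_t^{-1}}^2=1-\frac{\det(V_t-x_sx_s^{\mathsf T})}{\det V_t},\qquad \sum_{s\le t}\|x_s\|_{V_t^{-1}}^2\le d \tag{1}$$

[19, Lemma 5]. Unlike the usual log-determinant bound, this one involves no norms. If the features arrive in random order, it shows that the newest feature has expected score at most $d/t$.

Two obstacles remain. First, a single unbounded feature can multiply the determinant by an arbitrary amount. We therefore replace the determinant by a count of sign patterns, which obeys the same inequality and at most doubles in a round. Second, adversarial labels punish relative errors in very small probabilities. We handle this with a conservative forecast, which announces a small probability only when almost all the counted patterns support it.

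The contributions are as follows. (1) For every class of pseudo-dimension $d$, we prove regret $O(d\log(eT/d)+\log(1/\delta))$ with probability $1-\delta$, simultaneously for all label sequences. (2) The same algorithm has expected regret $O(md\log(eT/(md)))$ when the features come from $m$ unknown distributions on an unknown fixed schedule. (3) We show that the expected regret is optimal in $d$, $T$ and $m$ up to a constant, already for logistic regression with $d\ge2$. (4) We give a second algorithm for unrestricted multiclass logistic regression, whose regret is logarithmic in $T$ and nearly linear in the number of parameters.

## 2 Related Work

Logarithmic regret for logistic regression was obtained by Bayesian averaging in [10]. The dependence on the norms was later improved and studied in [8, 14]. Norm-free bounds are available when the set of features is known in advance [12]. Features with bounded density relative to a known measure are treated in [3]. In both cases the learner can build a prior or a cover before play begins.

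Stochastic features with adversarial labels were studied in [11]. For the logarithmic loss, [4, 5] consider labels generated by a member of the class. The regret notion used here comes from [16], which constructs sequential covers of size $\exp(O(d\log^2T))$ for binary classes of VC dimension $d$, with further logarithmic factors for real-valued classes. For features from $m$ distributions, [15] proves regret $O(md\log^3T)$ for VC classes under mixable losses, and allows adaptive schedules.

The closest work is [17], which gives tight covers for VC classes and leaves the logistic case open. We use no result of that paper. We claim no novelty for binary-valued classes, and our counting steps may overlap with its arguments. A binary bound does not directly give our theorem, because a probability must be specified to about $\log T$ binary digits, and paying for each digit separately loses a further factor of $\log T$.

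Several of our tools are known. The inequality in (1) is a classical property of leverage scores, and it was combined with exchangeability in [7]. Its counting analogue is the edge bound of Haussler, Littlestone and Warmuth [9]. Revealing a sample backwards to obtain tail bounds appears in [1, 16]. Reducing real-valued prediction to threshold questions is standard. The step that removes the extra logarithm is the combination of Lemmas 4 and 5.

## 3 Problem Formulation

Let $\sigma(z)=1/(1+e^{-z})$, and let $\mathcal F$ be a nonempty class of measurable functions from $\mathcal X$ to $\mathbb R$. A function $f$ gives probability $\sigma(yf(x))$ to the label $y\in\{-1,+1\}$. Logistic regression is the case $\mathcal X=\mathbb R^d$ and $f(x)=\theta^{\mathsf T}x$, with no restriction on $\theta$. To avoid measurability questions we take $\mathcal F$ countable. By continuity, restricting $\theta$ to $\mathbb Q^d$ does not change the regret below.

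At round $t$ the learner sees $x_t$ and outputs a distribution $q_t$ that depends on $x_{1:t}$ and $y_{1:t-1}$. Its regret is

$$R(T)=\max_{y_{1:T}}\ \sup_{f\in\mathcal F}\ \sum_{t=1}^T\log\frac{\sigma(y_tf(x_t))}{q_t(y_t)}.$$

This is a function of the features alone. A bound on it therefore covers labels chosen with knowledge of future features.

For a threshold $u\in\mathbb R$, put $v_f(x,u)=+1$ if $f(x)>u$, and $v_f(x,u)=-1$ otherwise. We make two assumptions.

- **Finite pseudo-dimension.** The class $\{v_f:f\in\mathcal F\}$ has VC dimension at most $d$, where $d\ge1$ is an integer. Linear functions on $\mathbb R^d$ satisfy this [2].
- **Exchangeability within groups.** The rounds $1,\dots,T$ are partitioned into $m$ fixed groups, unknown to the learner. The law of $x_{1:T}$ is invariant under permutations that preserve each group. I.i.d. features satisfy this with $m=1$.

Define

$$\psi(n)=\int_0^n\min\{1,d/s\}\,ds,\qquad \Gamma=m\,\psi(T/m).$$

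The function $\psi$ is concave with $\psi(0)=0$, so $\psi(T)\le\Gamma$. For $T\ge md$ we have $\Gamma=md\log(eT/(md))$, and $\Gamma\le md\log(eT)$ always holds.

We use two classical facts about a set $\mathcal P\subseteq\{-1,+1\}^n$ of VC dimension at most $d$.

- **Sauer's lemma [13].** If $n\ge d$, then $|\mathcal P|\le(en/d)^d$. Hence $|\mathcal P|\le e^{\psi(n)}$ for every $n$.
- **Edge bound [9].** At most $d|\mathcal P|$ unordered pairs of elements of $\mathcal P$ differ in exactly one coordinate.

## 4 Algorithms

Both algorithms are Bayesian mixtures over the runs of a randomized forecaster, which we call the *scout*. The scout sees the features but never the labels. Neither algorithm needs to know $T$, $m$ or the feature distribution.

### 4.1 Learning with Two Labels

At each round the scout draws a threshold $u_t$ and flips a fair coin. On heads, it guesses on which side of $u_t$ the comparator's value lies, and discards the functions that disagree. On tails it makes no guess, and the round joins the set $D_t$ of *default rounds*.

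Let $\mathcal F_t$ be the set of functions not yet discarded. The scout keeps track of their sign patterns on the default rounds:

$$\mathcal P_t=\{(v_f(x_s,u_s))_{s\in D_t}:f\in\mathcal F_t\},\qquad Z_t=|\mathcal P_t|,\qquad Z_0=1.$$

For $v=\pm1$, let $a_t^v(u)$ be the fraction of patterns in $\mathcal P_{t-1}$ that are realized by some $f\in\mathcal F_{t-1}$ with $v_f(x_t,u)=v$. Then $a_t^+$ is non-increasing, $a_t^-$ is non-decreasing, and $1\le a_t^++a_t^-\le2$. Consequently

$$G_t(u)=\frac{a_t^+(u)}{a_t^+(u)+a_t^-(u)}$$

is non-increasing. Thresholds are drawn from the density $\rho(u)=\frac1{40}e^{-|u|/20}$.

**Algorithm 1: Scout Mixture**

*Scout.* Start with $\mathcal F_0=\mathcal F$ and $D_0=\emptyset$. For $t=1,2,\dots$:

1. Receive $x_t$ and output $\hat z_t=\sup\{u:G_t(u)\ge\sigma(u/2)\}$.
2. Independently draw $u_t\sim\rho$ and a uniform bit $b_t$.
3. If $b_t=1$, draw $v_t=+1$ with probability $G_t(u_t)$, and $v_t=-1$ otherwise. Set $\mathcal F_t=\{f\in\mathcal F_{t-1}:v_f(x_t,u_t)=v_t\}$ and $D_t=D_{t-1}$.
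4. If $b_t=0$, set $\mathcal F_t=\mathcal F_{t-1}$ and $D_t=D_{t-1}\cup\{t\}$.

*Learner.* Let $\mathbb E_{\rm sc}$ denote expectation over the scout's randomness, with the features fixed. With $W_0=1$, predict

$$q_t(y)=\frac{W_t(y_{1:t-1},y)}{W_{t-1}(y_{1:t-1})},\qquad W_t(y_{1:t})=\mathbb E_{\rm sc}\prod_{s\le t}\sigma(y_s\hat z_s).$$

A guess has positive probability only if some surviving function agrees with it, so $\mathcal F_t$ is never empty. For any $f\in\mathcal F_{t-1}$, we have $G_t(u)\ge1/(2Z_{t-1})$ when $u<f(x_t)$, and $G_t(u)\le1-1/(2Z_{t-1})$ otherwise. Thus $\hat z_t$ is finite. Monotonicity of $G_t$ and continuity of $\sigma$ give

$$G_t(u)\le\sigma(\hat z_t/2)\ \text{ for }u>\hat z_t,\qquad 1-G_t(u)\le\sigma(-\hat z_t/2)\ \text{ for }u<\hat z_t. \tag{2}$$

This is the sense in which the forecast is conservative. A very negative $\hat z_t$ is announced only when an exponentially small fraction of the patterns allows a larger value, and symmetrically for a very positive one.

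### 4.2 Learning with Many Labels

For $K\ge2$ labels, the comparator is $p_\theta(a\mid x)\propto\exp(\theta_a^{\mathsf T}x)$ with unrestricted $\theta_1,\dots,\theta_K\in\mathbb R^d$. The regret is defined as before, with $p_\theta(y_t\mid x_t)$ in the numerator.

**Algorithm 2** (Appendix A) places the labels at the leaves of a balanced binary tree. At each internal node, an independent scout forecasts the difference between the largest logits of the two subtrees. The learner again mixes over the runs of the scouts.

## 5 Regret Analysis

Fix the features and a comparator $f\in\mathcal F$, and write $\omega=(u_t,b_t)_{t\le T}$. The *guided run* is the run of the scout in which every guess is set to $v_f(x_t,u_t)$. It is determined by $\omega$, and it keeps $f\in\mathcal F_t$ throughout. Along this run, define

$$\ell_t(u)=\begin{cases}-\log G_t(u),&f(x_t)>u,\\-\log(1-G_t(u)),&f(x_t)\le u,\end{cases}\qquad g_t=\log\big(a_t^+(u_t)+a_t^-(u_t)\big).$$

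Note that $0\le\ell_t(u)\le\log(2Z_{t-1})$ and $0\le g_t\le\log2$. Put

$$L_f=\sum_{t=1}^Tb_t\,\ell_t(u_t),\qquad S_f=\sum_{t=1}^T(1-b_t)\,g_t,\qquad \Xi=\mathbb E_\omega\sup_{f\in\mathcal F}e^{3S_f/2}.$$

Given $\omega$, the actual scout follows the guided run with probability $e^{-L_f}$. The sum $S_f$ is the total growth of $\log Z_t$ during default rounds. The quantity $\Xi\ge1$ depends on the features alone.

The first lemma shows that the growth during default rounds pays for the guesses.

**Lemma 1.** *For all features and every $f\in\mathcal F$, we have $\mathbb E_\omega e^{L_f/4}\le\Xi^{1/2}$.*

The proof is in Appendix B. To bound the growth, we score past rounds in hindsight, as in (1). Fix $f$ and the triples $(x_s,u_s,b_s)$. For a set $I$ of rounds, consider the functions whose signs agree with those of $f$ on $\{s\in I:b_s=1\}$. Let $Z(I)$ be the number of patterns they realize on $\{s\in I:b_s=0\}$. For $s\in I$, define

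$$h(s,I)=\mathbf 1\{b_s=0\}\left(1-\frac{Z(I\setminus\{s\})}{Z(I)}\right).$$

**Lemma 2.** *For every $I$, we have $0\le h(s,I)\le1/2$ and $\sum_{s\in I}h(s,I)\le d$.*

*Proof.* Let $\mathcal P$ be the set of patterns counted by $Z(I)$. It has VC dimension at most $d$. If $b_s=0$, removing $s$ from $I$ deletes coordinate $s$ from these patterns. This merges exactly the pairs that differ only at $s$. If there are $e_s$ such pairs, then $h(s,I)=e_s/|\mathcal P|$. The pairs are disjoint, so $e_s\le|\mathcal P|/2$. The edge bound gives $\sum_se_s\le d|\mathcal P|$. ∎

By exchangeability, the newest round is a uniformly random member of its group so far. This yields the next lemma, which is the only place where the assumption on the features is used. Its proof is in Appendix C.

**Lemma 3.** *The expectation over the features satisfies $\mathbb E\,\Xi\le e^{5\Gamma}$.*

We now turn to the forecasts. The excess loss of a forecast $\hat z$ over a value $z$, under the worse of the two labels, is

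$$r(\hat z,z)=\max_{y=\pm1}\log\frac{\sigma(yz)}{\sigma(y\hat z)}.$$

It satisfies $r(\hat z,z)=r(-\hat z,-z)$, and it equals $\int_{\hat z}^z\sigma(-u)\,du$ when $z\ge\hat z$.

An error far in the tail is rarely detected by a random threshold. By (2), however, its detection makes $\ell_t$ large. We therefore compare $r$ with an exponential moment. Along the guided run, let

$$M_t=\mathbb E_\omega\big[e^{b_t\ell_t(u_t)/5}\,\big|\,\omega_{1:t-1}\big]=1+\frac12\int\big(e^{\ell_t(u)/5}-1\big)\rho(u)\,du.$$

**Lemma 4.** *Along the guided run, $r(\hat z_t,f(x_t))\le1700\log M_t$ for every $t$.*

*Proof.* Write $\hat z=\hat z_t$, $z=f(x_t)$ and $r=r(\hat z,z)$. The case $z=\hat z$ is trivial. Since (2), $\rho$ and $r$ are symmetric under reflection, we may assume $z>\hat z$. Put

$$\tau=\min\{1,z-\hat z\},\qquad\lambda=\log(1+e^{-\hat z/2}).$$

For $u\in(\hat z,\hat z+\tau)$ we have $z>u$, so (2) gives $\ell_t(u)\ge\lambda$. On the same interval,

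$$\tfrac12\rho(u)\ge\tfrac1{80}e^{-1/20}e^{-|\hat z|/20}\ge\tfrac1{85}e^{-|\hat z|/20}.$$

The integrand in $M_t$ is non-negative everywhere, so

$$M_t\ge1+\frac{\tau}{85}\,e^{-|\hat z|/20}\big(e^{\lambda/5}-1\big). \tag{3}$$

Suppose first that $\hat z\ge0$. Then $r\le\int_{\hat z}^ze^{-u}du\le\tau e^{-\hat z}\le1$. Also $e^{\lambda/5}-1\ge\lambda/5\ge e^{-\hat z/2}/10$. By (3),

$$M_t\ge1+\frac{\tau e^{-\hat z}}{850}\ge1+\frac r{850}\ge e^{r/1700}.$$

Suppose next that $\hat z<0$. Then $|\hat z|\le2\lambda$. By (3) and the inequality $1-p+pe^c\ge e^{pc}$ for $p\in[0,1]$,

$$M_t\ge1+\frac\tau{85}\big(e^{\lambda/10}-1\big)\ge e^{\tau\lambda/850}.$$

Moreover, $r\le z-\hat z$ and $r\le\log(1+e^{-\hat z})\le2\lambda$. Since $2\lambda\ge2\log2>1$, these two bounds imply $r\le2\tau\lambda$. Hence $M_t\ge e^{r/1700}$ in this case too. ∎

Combining Lemmas 1 and 4 gives a guarantee for the scout that does not involve the labels.

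**Lemma 5.** *For all features and every $f\in\mathcal F$,*

$$\mathbb E_{\rm sc}\exp\Big(-\sum_{t=1}^Tr(\hat z_t,f(x_t))\Big)\ge\Xi^{-850}.$$

*Proof.* Let $C=1700$ and $L=L_f$, and let $Q=\sum_tr(\hat z_t,f(x_t))$ along the guided run. Given $\omega$, the scout follows that run with probability $e^{-L}$. So the left-hand side is at least $\mathbb E_\omega e^{-L-Q}$.

The product $\prod_{s\le t}\big(e^{b_s\ell_s(u_s)/5}/M_s\big)$ is a martingale with mean one. By Lemma 4,

$$1\le\mathbb E_\omega e^{L/5-Q/C}=\mathbb E_\omega\Big[e^{-(L+Q)/C}\,e^{(1/5+1/C)L}\Big].$$

Apply Hölder's inequality with exponents $C$ and $C/(C-1)$. Since $L\ge0$ and $(C/5+1)/(C-1)\le1/4$, we obtain

$$1\le\big(\mathbb E_\omega e^{-L-Q}\big)^{1/C}\big(\mathbb E_\omega e^{L/4}\big)^{(C-1)/C}.$$

Lemma 1 now gives $\mathbb E_\omega e^{-L-Q}\ge\Xi^{-(C-1)/2}\ge\Xi^{-850}$. ∎

We can now state the regret bounds.

**Theorem 1.** *Under the assumptions of Section 3, Algorithm 1 satisfies $\mathbb E\,R(T)\le4250\,\Gamma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

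$$R(T)\le4250\,\Gamma+850\log(1/\delta).$$

*In particular, for unrestricted logistic regression in $\mathbb R^d$ with i.i.d. features from any unknown distribution, and any $T\ge d$, with probability at least $1-\delta$,*

$$R(T)=O\big(d\log(eT/d)+\log(1/\delta)\big).$$

No norm, margin or moment of the features enters the bound. The proof is in Appendix D.

**Theorem 2.** *For unrestricted logistic regression in $\mathbb R^d$ with $K\ge2$ labels, and features exchangeable within $m$ groups, Algorithm 2 satisfies*

$$\mathbb E\,R(T)=O\big(mKd\log^3K\,\log(eT)\big).$$

The proof, in Appendix E, applies Lemma 5 at each node of the tree. For comparison, features uniform on the standard basis give $d$ separate multinomial problems. Their total minimax regret is asymptotic to $\frac12(K-1)d\log T$ [18]. So for $m=1$ and large $T$, Theorem 2 is optimal up to a factor $O(\log^3K)$.

**Theorem 3.** *Let $d\ge2$ and $T\ge md$. For every learner for binary logistic regression in $\mathbb R^d$, there are independent features, identically distributed within each of $m$ groups, such that*

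$$\mathbb E\,R(T)\ge\frac{md}{18}\log\frac{eT}{md}.$$

The proof is in Appendix F. Theorems 1 and 3 show that the minimax expected regret is $\Theta\big(md\log(eT/(md))\big)$. It is $\Theta(d\log(eT/d))$ for i.i.d. features, and it becomes linear when $m$ is of order $T/d$.

## 6 Discussion and Conclusion

We have determined, up to a constant, the minimax regret of unrestricted logistic regression with unknown i.i.d. features and adversarial labels. The upper bound uses only the pseudo-dimension. That dimension is unchanged by increasing transformations, so the bound also covers probit regression and other increasing links with values in $(0,1)$.

The results are information-theoretic, and we report no simulations. The learner integrates over all runs of the scout, the pattern sets can be exponentially large in $d$, and the constants have not been optimized. We do not know whether the same regret is attainable in time polynomial in $d$ and $T$. The exact dependence on $K$, and schedules of distributions that adapt to past features, are also left open.

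## Appendix A: Algorithm 2

Let $\kappa=\max\{1,\log K\}$. Fix a binary tree of depth $\lceil\log_2K\rceil$ whose leaves are the $K$ labels. For an internal node $\nu$, let $\nu^+$ and $\nu^-$ be the sets of leaves below its two children. Let $\mathcal F^\nu$ consist of the functions

$$f_{\nu,\theta}(x)=\frac1\kappa\Big(\max_{a\in\nu^+}\theta_a^{\mathsf T}x-\max_{a\in\nu^-}\theta_a^{\mathsf T}x\Big),\qquad\theta\in\mathbb Q^{Kd}.$$

For a vector $z=(z_\nu)$ indexed by the internal nodes, define

$$w_a(z)=\prod_{\nu:\,a\in\nu^+}\min\{1,e^{\kappa z_\nu}\}\prod_{\nu:\,a\in\nu^-}\min\{1,e^{-\kappa z_\nu}\},\qquad P_a(z)=\frac{w_a(z)}{\sum_{a'}w_{a'}(z)}.$$

**Algorithm 2: Multiclass Scout Mixture**

1. For each internal node $\nu$, take an independent scout for $\mathcal F^\nu$. Let $\hat z_t=(\hat z_{t,\nu})$ be their outputs at round $t$.
2. Put $W_t(y_{1:t})=\mathbb E_{\rm sc}\prod_{s\le t}P_{y_s}(\hat z_s)$, with $W_0=1$.
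3. Predict $q_t(y)=W_t(y_{1:t-1},y)/W_{t-1}(y_{1:t-1})$.

## Appendix B: Proof of Lemma 1

Consider the guided run. If $b_t=0$, each pattern is extended by every sign it can take at $(x_t,u_t)$. Hence $Z_t=(a_t^+(u_t)+a_t^-(u_t))Z_{t-1}$. If $b_t=1$, exactly the patterns compatible with $v_t$ survive, so $Z_t=a_t^{v_t}(u_t)Z_{t-1}$. In both cases

$$\log Z_t-\log Z_{t-1}=g_t-b_t\ell_t(u_t).$$

Since $Z_T\ge1=Z_0$, summing over $t$ gives $L_f\le S_f+U$, where $U=\sum_tb_tg_t$.

Given $\omega_{1:t-1}$ and $u_t$, the value $g_t\in[0,\log2]$ is fixed and $b_t$ is uniform. The conditional mean of $\exp(b_tg_t/2-(1-b_t)g_t)$ is therefore $\frac12(e^{g_t/2}+e^{-g_t})$. This expression is convex in $g_t$ and at most $1$ at both endpoints, so it is at most $1$. It follows that $\mathbb E_\omega e^{U/2-S_f}\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\omega e^{L_f/4}\le\mathbb E_\omega\Big[e^{(U/2-S_f)/2}\,e^{3S_f/4}\Big]\le\big(\mathbb E_\omega e^{3S_f/2}\big)^{1/2}\le\Xi^{1/2}.\qquad∎$$

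## Appendix C: Proof of Lemma 3

The law of the triples $(x_t,u_t,b_t)_{t\le T}$ is invariant under permutations that preserve each group. We may therefore fix the triples and present them in the order $\pi(1),\dots,\pi(T)$, where $\pi$ is a uniformly random such permutation. It suffices to show that $\mathbb E_\pi\sup_fe^{3S_f/2}\le e^{5\Gamma}$.

For every order, $S_f$ depends on $f$ only through its signs on the $T$ fixed pairs $(x_s,u_s)$. By Sauer's lemma there are at most $e^{\psi(T)}\le e^\Gamma$ sign vectors. So it suffices to show that $\mathbb E_\pi e^{3S_f/2}\le e^{4\Gamma}$ for each fixed $f$.

Let $I_t=\{\pi(1),\dots,\pi(t)\}$ and $h_t=h(\pi(t),I_t)$. In the guided run $Z_t=Z(I_t)$, so a default round has $e^{g_t}=Z_t/Z_{t-1}=1/(1-h_t)$. In the other rounds $h_t=0$. By convexity, $(1-h)^{-3/2}\le1+4h$ on $[0,1/2]$. Thus

$$e^{3S_f/2}=\prod_{t=1}^T(1-h_t)^{-3/2}\le\prod_{t=1}^T(1+4h_t).$$

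Suppose that round $t$ is the $i(t)$-th round of its group. Condition on $\pi(t+1),\dots,\pi(T)$. This determines $I_t$ and $h_{t+1},\dots,h_T$. It leaves $\pi(t)$ uniform among the $i(t)$ members of $I_t$ that belong to the group of $t$. By Lemma 2,

$$\mathbb E_\pi[h_t\mid\pi(t+1),\dots,\pi(T)]\le\min\{1,d/i(t)\}.$$

Apply this for $t=1,2,\dots,T$ in turn. If the groups have sizes $n_1,\dots,n_m$, we obtain

$$\mathbb E_\pi e^{3S_f/2}\le\exp\Big(4\sum_{j=1}^m\sum_{i=1}^{n_j}\min\{1,d/i\}\Big)\le\exp\Big(4\sum_{j=1}^m\psi(n_j)\Big)\le e^{4\Gamma}.$$

The last step uses the concavity of $\psi$. ∎

## Appendix D: Proof of Theorem 1

As for any Bayesian mixture [6], the predictions telescope to $\prod_tq_t(y_t)=W_T(y_{1:T})$. For every label sequence and every $f$, the definition of $r$ and Lemma 5 give

$$W_T(y_{1:T})\ge\Big(\prod_{t=1}^T\sigma(y_tf(x_t))\Big)\,\mathbb E_{\rm sc}e^{-\sum_tr(\hat z_t,f(x_t))}\ge\Xi^{-850}\prod_{t=1}^T\sigma(y_tf(x_t)).$$

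Hence $R(T)\le850\log\Xi$. By Lemma 3 and Jensen's inequality, $\mathbb E\log\Xi\le5\Gamma$. By Lemma 3 and Markov's inequality, $\log\Xi\le5\Gamma+\log(1/\delta)$ with probability at least $1-\delta$. ∎

## Appendix E: Proof of Theorem 2

*Representation.* Take $z_\nu=f_{\nu,\theta}(x)$. The product defining $w_a(z)$ telescopes along the path from the root to $a$, and equals $\exp(\theta_a^{\mathsf T}x-\max_{a'}\theta_{a'}^{\mathsf T}x)$. Hence $P_a(z)=p_\theta(a\mid x)$.

*Sensitivity.* Let $z$ be arbitrary, and vary one coordinate $z_\nu=u$. The function $\log P_a$ is continuous in $u$ and differentiable for $u\ne0$. For $u<0$, its derivative is

$$\kappa\Big(\mathbf 1\{a\in\nu^+\}-\sum_{a'\in\nu^+}P_{a'}\Big)\le\kappa.$$

For $u>0$, its derivative is $\kappa\big(\sum_{a'\in\nu^-}P_{a'}-\mathbf 1\{a\in\nu^-\}\big)$. Let $c$ be the product of the factors on the path from the root to $\nu$. Every leaf in $\nu^-$ has weight at most $ce^{-\kappa u}$. Some leaf in $\nu^+$ has weight exactly $c$, because each node gives factor $1$ to at least one child. Hence

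$$\sum_{a'\in\nu^-}P_{a'}\le\min\{1,Ke^{-\kappa u}\}\le\min\{1,e^{1-u}\}.$$

In both cases the derivative is at most $\kappa\min\{1,e^{1-u}\}\le4\kappa\sigma(-u)$. By symmetry it is at least $-4\kappa\sigma(u)$. Changing one coordinate at a time and integrating gives, for all $a$, $z$ and $\hat z$,

$$\log\frac{P_a(z)}{P_a(\hat z)}\le4\kappa\sum_\nu r(\hat z_\nu,z_\nu). \tag{4}$$

*Dimension.* Suppose $\nu$ has $n\ge2$ leaves below it. Put $s=8\lceil\log_2n\rceil$ and $d_\nu=nds$. Whether $f_{\nu,\theta}(x)>u$ is determined by at most $n^2$ comparisons of the form $(\theta_a-\theta_{a'})^{\mathsf T}x>\kappa u$. These are threshold signs of linear functions on $\mathbb R^{nd}$. By Sauer's lemma, the number of patterns on $d_\nu$ pairs $(x,u)$ is at most

$$\Big(\frac{e\,d_\nu n^2}{nd}\Big)^{nd}=(esn^2)^{nd}<2^{d_\nu}.$$

The last inequality holds because $2^{s/2}\ge2s$ and $2^{s/2}\ge n^4\ge4n^2$. So $\mathcal F^\nu$ has pseudo-dimension at most $d_\nu$. Each leaf has at most $\lceil\log_2K\rceil$ ancestors, which gives

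$$\sum_\nu d_\nu\le8Kd\lceil\log_2K\rceil^2.$$

*Conclusion.* Let $\Xi_\nu$ be the quantity $\Xi$ for the class $\mathcal F^\nu$. We use (4), the independence of the scouts, Jensen's inequality with the power $4\kappa\ge1$, and Lemma 5. For all labels and all rational $\theta$,

$$\frac{W_T(y_{1:T})}{\prod_tp_\theta(y_t\mid x_t)}\ge\prod_\nu\mathbb E_{\rm sc}\exp\Big(-4\kappa\sum_tr(\hat z_{t,\nu},f_{\nu,\theta}(x_t))\Big)\ge\prod_\nu\Xi_\nu^{-3400\kappa}.$$

By continuity, the resulting bound also holds for real $\theta$. Lemma 3 then gives

$$\mathbb E\,R(T)\le17000\,\kappa\,m\log(eT)\sum_\nu d_\nu=O\big(mKd\log^3K\,\log(eT)\big).\qquad∎$$

## Appendix F: Proof of Theorem 3

Let $k=\lfloor d/2\rfloor$, $n=\lfloor T/m\rfloor$ and $J=\lfloor n/(2k)\rfloor+1$. Then $k\ge d/3$, $J\ge2$ and $J>T/(md)$. Hence $J^3\ge4J\ge eT/(md)$. Split the rounds into $m$ consecutive groups, each of length at least $n$.

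Draw $\vartheta_1,\dots,\vartheta_k$ independently and uniformly from $[0,1]$, and write them in base $J$. In group $j$, generate each round independently as follows.

1. Choose $i$ uniformly from $\{1,\dots,k\}$.
2. Take the interval determined by the first $j-1$ digits of $\vartheta_i$, and divide it into $J$ equal parts. Choose $c$ uniformly among the $J-1$ interior division points.
3. Present the feature $e_{2i-1}-c\,e_{2i}$, with label $\operatorname{sign}(\vartheta_i-c)$.

Given $\vartheta$, the features are independent, and identically distributed within each group. The parameter $\beta\sum_i(\vartheta_ie_{2i-1}+e_{2i})$ has logit $\beta(\vartheta_i-c)$. Almost surely its total loss tends to zero as $\beta\to\infty$. So $R(T)$ is at least the learner's loss on these labels.

Condition on the first $j-1$ digits of every $\vartheta_i$ and on all features of groups $1,\dots,j$. This determines the labels of the earlier groups, and it leaves the $j$-th digits independent and uniform. Let $H_i$ be the number of values of the $j$-th digit of $\vartheta_i$ that agree with the labels of group $j$. The realized labels of that group have conditional probability $\prod_i(H_i/J)$. The learner's predictions also define a conditional distribution on these labels. By Gibbs' inequality, its expected loss in the group is at least $\sum_i\mathbb E\log(J/H_i)$.

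A digit value at distance $l$ from the true one agrees with the labels only if none of the $l$ division points between them is drawn with index $i$. This has probability at most

$$\Big(1-\frac l{k(J-1)}\Big)^n\le e^{-2l}.$$

Therefore $\mathbb EH_i\le1+2/(e^2-1)<\sqrt2\le\sqrt J$. Jensen's inequality gives $\mathbb E\log(J/H_i)\ge\frac12\log J$. Summing over $i$ and $j$,

$$\mathbb E\,R(T)\ge\frac{mk}2\log J\ge\frac{md}{18}\log\frac{eT}{md}.$$

This expectation includes an average over $\vartheta$, so some fixed $\vartheta$ yields feature distributions that satisfy the bound. ∎
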